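# Stochastic Survivable Network Design Problems: Facet Lifting One Edge at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ljubić, Mutzel, and Zey proved that facets of the survivable network design polytope lift to facets of its two-stage stochastic counterpart, provided that all scenario polytopes are full-dimensional and the inequality has non-negative integer coefficients and a right-hand side of at least one. We give a short proof which replaces their block matrices by a single operation: one edge is moved from the second stage to the first. The proof allows real coefficients and any non-zero right-hand side. For feasible instances, the same argument gives the exact codimension of the lift of every non-empty face, without assuming full dimension. We also give a direct proof of their strict hierarchy of three cut formulations.

*Keywords:* stochastic network design, polyhedral combinatorics, facets, lifting, cut formulations

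## 1. Introduction

**Motivation.** The survivable network design problem (SNDP) asks for a cheapest subgraph with prescribed numbers of edge-disjoint paths between pairs of nodes. In its two-stage stochastic version (SSNDP), some edges are bought before the requirements are known, and the network is completed after one of finitely many scenarios has been revealed. Many facets of the deterministic polytope are known [2, 8], and one would like to reuse them in the stochastic model without a new proof for each class.

**Previous work.** The main polyhedral theorem of Ljubić, Mutzel, and Zey [4, Theorem 3] makes this possible. Assume that all scenario polytopes are full-dimensional. If $\pi x\ge\pi_0$ has non-negative integer coefficients, has $\pi_0\geq 1$, and defines a facet for scenario $\ell$, then $\pi x^0+\pi x^\ell\ge\pi_0$ defines a facet of the stochastic polytope.

Their proof, the only one known to us, constructs two block matrices of order $(K+1)|E|$, where $K$ is the number of scenarios and $E$ is the edge set. One matrix gives the dimension of the polytope and the other that of the face. The blocks are assembled from linearly independent tight solutions, their complements, and solutions that omit one edge, and both matrices must be seen to have full rank. The same article introduces two semi-directed formulations and compares them with the undirected one. Related models are treated by Zey [9, 10].

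A neighboring question is when a facet of the single-scenario version of a stochastic program remains a facet of the extensive form. Mildebrath et al. [6] study it for a single-node flow polytope, and Karagoz, Mildebrath, and Schaefer [3] give necessary and sufficient conditions for stochastic mixed-integer programs. We do not use these results.

**Our contribution.** We determine the affine hull of the lifted face directly. Every choice of one feasible network per scenario gives a solution with an empty first stage. If all chosen networks contain an edge $e$, then buying $e$ in the first stage gives a second solution with the same final networks. These two observations (Lemma 1) yield both the dimension of the polytope and the lifting theorem (Theorem 1). No matrix, independent family, or rank computation is needed. They also show, for every feasible instance, exactly which non-empty faces lift to facets (Corollary 1).

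Two ingredients are borrowed. Variables for the final network of each scenario appear in the stronger semi-directed model of [4] and earlier in the work of Bomze et al. [1]. Comparing solutions that differ in one coordinate is a standard device in polyhedral combinatorics, see [7].

For completeness, we also prove the two comparison theorems for the formulations [4, Theorems 4 and 5]. That part streamlines the original arguments and is independent of the lifting theorem.

**Organization of the paper.** Section 2 fixes the deterministic notation. Section 3.1 contains the proof of the lifting theorem, and Section 3.2 compares the formulations. Section 4 concludes.

## 2. The deterministic survivable network design problem

**Definition.** Let $G=(V,E)$ be a simple undirected graph, and let $r_{uv}=r_{vu}$ be non-negative integer requirements. An edge set is feasible if it contains $r_{uv}$ edge-disjoint $u$–$v$ paths for all distinct nodes $u,v$.

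**ILP model.** For $\emptyset\ne W\subsetneq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$, and put
$$f(W):=\max\{r_{uv}\mid u\in W,\ v\notin W\}.$$
Write $x(E'):=\sum_{e\in E'}x_e$. By Menger's theorem, the incidence vectors of the feasible edge sets are the vectors $x\in\{0,1\}^E$ with $x(\delta(W))\ge f(W)$ for all such $W$.

We write $\chi_e$ for the unit vector of edge $e$ and $\operatorname{aff}$ for the affine hull. We use two elementary facts. A face of the convex hull of a finite set is the convex hull of the points of that set which lie in the face. The affine hull of a product of non-empty sets is the product of their affine hulls.

## 3. The stochastic survivable network design problem

**Definition.** Each scenario $k\in\mathcal K=\{1,\dots,K\}$, $K\ge1$, has a probability $p^k$, edge costs $c^k$, and requirements $r^k$ with cut function $f^k$. The first-stage costs are $c^0$. We choose first-stage edges and, for each scenario, further edges that complete them to a feasible network. The aim is to minimize the expected cost.

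### 3.1. Undirected model

Let $x^0$ describe the first-stage edges and $x^k$ the edges added in scenario $k$. The undirected model of [4] is

$$
\begin{aligned}
(UD)\qquad \min\ & c^0x^0+\sum_{k\in\mathcal K}p^kc^kx^k\\
\text{s.t. }\ &(x^0+x^k)(\delta(W))\ge f^k(W) &&\forall\, \emptyset\ne W\subsetneq V,\ k\in\mathcal K,\\
&x^0_e+x^k_e\le 1&&\forall\, e\in E,\ k\in\mathcal K,\\
&x^0,x^1,\dots,x^K\in\{0,1\}^E .
\end{aligned}
$$

Let $\mathcal S$ be the convex hull of its solutions. Let $X^k\subseteq\{0,1\}^E$ be the set of feasible networks for the requirements $r^k$, and let $\mathcal S^k:=\operatorname{conv}X^k$.

**Polyhedral properties.** We replace $x^k$ by the final network $y^k:=x^0+x^k$ for each $k\in\mathcal K$. This change of coordinates is linear and invertible, so it preserves faces and dimensions. For sets $Y^1,\dots,Y^K\subseteq\{0,1\}^E$, define
$$
Z(Y^1,\dots,Y^K):=\{(x^0,y^1,\dots,y^K)\mid x^0\in\{0,1\}^E,\ \ x^0\le y^k\in Y^k\ \ \forall k\in\mathcal K\}.
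$$
In the new coordinates, the solution set of $(UD)$ is $Z(X^1,\dots,X^K)$.

We say that $Y^k$ *uses* an edge $e$ if some vector of $Y^k$ has entry $1$ at $e$. For $C\subseteq E$, let $\mathbb R^C$ be the space of vectors in $\mathbb R^E$ that vanish outside $C$.

**Lemma 1.** *Let $Y^1,\dots,Y^K\subseteq\{0,1\}^E$ be non-empty, and let $C$ be the set of edges used by all of them. Then*
$$
\operatorname{aff}Z(Y^1,\dots,Y^K)=\mathbb R^C\times\operatorname{aff}Y^1\times\dots\times\operatorname{aff}Y^K .
$$

*Proof.* Write $Z:=Z(Y^1,\dots,Y^K)$ and $Y:=Y^1\times\dots\times Y^K$. The conditions $x^0\le y^k$ force $x^0$ to vanish outside $C$, which gives "$\subseteq$".

Conversely, $Z$ contains $\{0\}\times Y$, so $\operatorname{aff}Z$ contains $\{0\}\times\operatorname{aff}Y$. For $e\in C$, choose $y\in Y$ with $y^k_e=1$ for all $k$. Both $(0,y)$ and $(\chi_e,y)$ belong to $Z$. Hence $\operatorname{aff}Z$ is closed under adding multiples of $(\chi_e,0)$, which gives "$\supseteq$". $\square$

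The next theorem contains Lemma 1 and Theorem 3 of [4].

**Theorem 1.** *Assume that $\mathcal S^k$ is full-dimensional for every $k\in\mathcal K$. Then $\mathcal S$ is full-dimensional. Moreover, if $\pi x\ge\pi_0$, with $\pi\in\mathbb R^E$ and $\pi_0\neq0$, defines a facet of $\mathcal S^\ell$ for some $\ell\in\mathcal K$, then $\pi x^0+\pi x^\ell\ge\pi_0$ defines a facet of $\mathcal S$.*

*Proof.* Each $X^k$ has affine hull $\mathbb R^E$ and therefore uses every edge. By Lemma 1, $\mathcal S$ is full-dimensional.

The lifted inequality reads $\pi y^\ell\ge\pi_0$, so it is valid. Let $H:=\{x\in\mathbb R^E\mid\pi x=\pi_0\}$. The solutions at which it is tight form the set
$$Z(X^1,\dots,X^\ell\cap H,\dots,X^K).$$
By the facet assumption, $\operatorname{aff}(X^\ell\cap H)=H$. The set $X^\ell\cap H$ also uses every edge. Otherwise $H$ would be contained in a hyperplane $\{x\mid x_e=0\}$ and thus equal to it, although $0\notin H$. By Lemma 1, the affine hull of the tight solutions is
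$$\mathbb R^E\times\mathbb R^E\times\dots\times H\times\dots\times\mathbb R^E,$$
which is a hyperplane. $\square$

This completes the proof of the lifting theorem. Lemma 1 also shows what happens when its hypotheses are dropped.

**Corollary 1.** *Assume that every $X^k$ is non-empty. Let $\pi x\ge\pi_0$ be valid for $\mathcal S^\ell$ and define a non-empty face $F$. Let $\hat F$ be the face of $\mathcal S$ defined by $\pi x^0+\pi x^\ell\ge\pi_0$, and let $n_0$ be the number of edges $e$ with $x_e=0$ throughout $F$. Then*
$$
\dim\mathcal S-\dim\hat F=\dim\mathcal S^\ell-\dim F+n_0 .
$$
*In particular, $\hat F$ is a facet of $\mathcal S$ if and only if $F$ is a facet of $\mathcal S^\ell$ and $n_0=0$.*

*Proof.* Adding edges preserves feasibility, so every $X^k$ contains the all-ones vector and uses every edge. The set $X^\ell\cap F$ uses exactly $|E|-n_0$ edges. Lemma 1 gives
$$
\dim\mathcal S=|E|+\sum_{k\in\mathcal K}\dim\mathcal S^k,\qquad
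\dim\hat F=|E|-n_0+\dim F+\sum_{k\ne\ell}\dim\mathcal S^k .
$$
Subtracting proves the formula. If $n_0>0$, then $F$ misses the all-ones vector and is a proper face, so the codimension of $\hat F$ is at least two. The last claim follows. $\square$

For example, a facet $x_e\ge0$ lifts to a face of codimension at least two. Thus the condition $\pi_0\ne0$ cannot be omitted from Theorem 1.

### 3.2. Semi-directed models

We now recall the linear relaxations of the two extended formulations in [4]. Replace each edge $\{i,j\}$ by the arcs $(i,j)$ and $(j,i)$, and let $\delta^-(W)$ be the set of arcs entering $W$. Fix a root $v^k$ for each scenario, and put
$$
\mathcal W^k_1:=\{W\mid f^k(W)=1,\ v^k\notin W\},\qquad \mathcal W^k_{\ge2}:=\{W\mid f^k(W)\ge2\}.
$$
The relaxation of $(UD)$ consists of its two families of inequalities together with $x^0,\dots,x^K\ge0$. The other two relaxations have the same objective function. They keep the conditions $x^0,x^k\ge0$ and $y^k=x^0+x^k\le \mathbf 1$, and they replace the undirected cuts of each scenario $k$ as follows.

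Model $(SD_1)$ has arc variables $d^k\ge0$ and the constraints

$$
\begin{aligned}
y^k(\delta(W))&\ge f^k(W)&&\forall\, W\in\mathcal W^k_{\ge2},&&(1)\\
x^0(\delta(W))+d^k(\delta^-(W))&\ge1&&\forall\, W\in\mathcal W^k_1,&&(2)\\
d^k_{ij}+d^k_{ji}&\le x^k_e&&\forall\, e=\{i,j\}\in E.&&(3)
\end{aligned}
$$

Model $(SD_2)$ has arc variables $z^k\ge0$ and the constraints

$$
\begin{aligned}
z^k(\delta^-(W))&\ge f^k(W)/2&&\forall\, W\in\mathcal W^k_{\ge2},&&(4)\\
z^k(\delta^-(W))&\ge1&&\forall\, W\in\mathcal W^k_1,&&(5)\\
x^0_e\le z^k_{ij}+z^k_{ji}&\le y^k_e&&\forall\, e=\{i,j\}\in E.&&(6)
\end{aligned}
$$

Let $P_{UD}$, $P_1$, and $P_2$ be the projections of the three relaxations onto $(x^0,\dots,x^K)$.

**Theorem 2** ([4, Theorems 4 and 5]). *For every instance, $P_2\subseteq P_1\subseteq P_{UD}$. There is an instance on which the LP bounds of $(UD)$, $(SD_1)$, and $(SD_2)$ are strictly increasing.*

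*Proof.* Both $f^k(W)$ and $\delta(W)$ are unchanged when $W$ is replaced by its complement.

For $P_1\subseteq P_{UD}$, only cuts with $f^k(W)=1$ need checking, and we may assume $v^k\notin W$. By (3), $x^k(\delta(W))\ge d^k(\delta^-(W))$, so (2) gives the undirected cut inequality.

For $P_2\subseteq P_1$, add (4) for $W$ and $V\setminus W$ and apply (6) to obtain (1). Next, obtain $d^k\ge0$ from $z^k$ by lowering the two arc values of each edge $e$ by a total of $x^0_e$, in any way. This is possible by (6), which then also gives (3). No arc of $e$ loses more than $x^0_e$, so (5) gives (2).

For strictness, we use the requirements of the example in [4, Theorem 4] with different costs. Take a triangle with nodes $s,a,b$ and edge set $T$, together with a pendant edge $st$. There are two equally likely scenarios, both rooted at $s$. The first requires $s,a,b$ to be connected, and the second requires $s,t$ to be connected. Every edge costs $5$ in the first stage and $8$ in the second. The objective is therefore
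$$5x^0(E)+4x^1(E)+4x^2(E).$$
In the solutions below, all variables not mentioned are zero.

- **$(UD)$ has value at most $10$.** Take $x^1=\frac12$ on $T$ and $x^2_{st}=1$.

- **$(SD_1)$ has value $\frac{21}{2}$.** This value is attained by $x^0_{ab}=x^1_{sa}=x^1_{sb}=d^1_{sa}=d^1_{sb}=\frac12$ and $x^2_{st}=d^2_{st}=1$. For the lower bound, add (2) in scenario 1 for $W=\{a\},\{b\},\{a,b\}$ with weights $\frac52,\frac52,\frac32$. Each edge of $T$ receives weight at most $5$ and each arc weight at most $4$. Hence (3) yields $5x^0(T)+4x^1(T)\ge\frac{13}{2}$. The cut $\{t\}$ in scenario 2 forces a further cost of at least $4$ on $st$.

- **$(SD_2)$ has value at least $12$.** By (5) and (6), the cuts $\{a\}$ and $\{b\}$ give $y^1(T)\ge2$, and the cut $\{t\}$ gives $y^2_{st}\ge1$. The objective is at least $4y^1(T)+4y^2_{st}\ge12$. $\square$

## 4. Discussion and conclusions

In terms of the final networks, the first stage is tied to the scenarios only by the inequalities $x^0\le y^k$. These force a first-stage variable to vanish exactly when some scenario never uses its edge, and they impose no other equation. A facet of a full-dimensional scenario polytope with non-zero right-hand side uses every edge, which is why it lifts.

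The proofs of Lemma 1 and Theorem 1 use no property of graphs or cuts, and not even that supersets of feasible sets are feasible. Theorem 1 therefore holds for arbitrary sets $X^k\subseteq\{0,1\}^E$ with full-dimensional convex hulls, when the two-stage solutions are the binary vectors with $x^0+x^k\in X^k$ for all $k$. This includes the node-connectivity version of the SSNDP whenever its scenario polytopes are full-dimensional. Our argument says nothing about facets that couple several scenarios.
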